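\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=20mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\renewcommand{\P}{\mathbb P}
\newcommand{\I}{\mathbf 1}
\renewcommand{\d}{{\rm d}}
\newcommand{\e}{{\rm e}}
\newcommand{\vv}{\varepsilon}
\newcommand{\ut}{\underline t}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

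\begin{document}

\title[Anomalous large deviations of modified Euler schemes]
{Anomalous large deviations of modified Euler schemes for SDEs with
super-linear drifts and applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study time averages of tamed and projected Euler schemes for SDEs on
$\R^d$. The noise is additive and of arbitrary positive intensity. The drift
is locally Lipschitz, and it grows and points inwards at order $\ell+1>1$.
For observables growing at order $r\ge2$, we prove a deviation inequality
that is uniform over small step sizes. When the drift and the observable are
asymptotically homogeneous, we prove large deviation principles showing that
its super-linear terms are sharp.

For $2<r<2\ell+2$ and vanishing step size $\delta$, the empirical measure
over a horizon $T$ obeys the Donsker--Varadhan principle in the
$L^r$-Wasserstein distance if and only if $T=o(A^{(r+2)/(r-2)})$. Here
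$A=\delta^{-\gamma}$ for taming with exponent $\gamma\in(0,1)$, and
$A=\delta^{-1}$ for projection. At the critical horizon the rate function
gains an explicit extra term. Beyond it, and at every small fixed step size,
the speed drops from $T$ to $A^{1+2/r}T^{2/r}$. For $r>2\ell+2$ we also obtain
the large deviation principle of the diffusion itself, at speed
$T^{(\ell+2)/(r-\ell)}$, in any dimension and without reversibility. The
applications are a strong law of large numbers with an iterated-logarithm
rate, and a clipped estimator that restores the Donsker--Varadhan principle
for all horizons when $r<2\ell+2$.
\end{abstract}

\maketitle

\section{Background, main results and applications}

\subsection{Background}
Taming \cite{HJK,BDMS,NNZ} and projection \cite{BIK} are two standard ways of
stabilizing the Euler scheme when the drift grows super-linearly. Bao and Hao
\cite{BH} treated both as instances of one modified Euler scheme and proved
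its $L^2$-Wasserstein contraction at high diffusivity. They deduced a strong
law of large numbers (LLN) for observables of polynomial growth. Its error is
$n^{-1/2+\vv}\delta^{-1/2}$ plus a bias, after a random number of steps with
finite moments of all orders. Contraction also yields Gaussian concentration
for Lipschitz observables \cite{LMM}. For gradient diffusions in continuous
time, contraction is now known at every temperature \cite{Lu}.

Many observables of interest, such as the potential energy or a fourth moment,
are far from Lipschitz. This raises a question that the LLN leaves open. How
likely is a simulated time average to be wrong, and is this probability the
same as for the diffusion?

For the diffusion, the empirical measure satisfies the large deviation
principle (LDP) of Donsker and Varadhan \cite{DV,Wu}. It extends to
observables growing more slowly than the square of the drift \cite{FS20}. For
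faster growth, Nickelsen and Touchette \cite{NT} found by path-integral
arguments that the speed can be sub-linear in time, a behaviour they called
anomalous. Rigorous results exist for the Ornstein--Uhlenbeck process \cite{F}
and for one-dimensional diffusions with sub-linear drift \cite{BBLZ}. For
discretizations, large deviations have been studied for Euler approximations
\cite{Ver}, on compact state spaces \cite{FS19}, and recently for the backward
Euler scheme with a strongly dissipative drift \cite{BEM}. Deviation
inequalities for unbounded functionals of a fixed geometrically ergodic chain
are given in \cite{AB}. We know of no corresponding LDP for tamed or projected
schemes, nor of an anomalous LDP for multidimensional diffusions with
super-linear drift.

This paper provides both. A modified Euler scheme has a restoring force that
is only linear far from the origin, so it can make one very high excursion
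much more cheaply than the diffusion can. We find the horizon at which such
excursions begin to govern the deviations of time averages, and we compute
their cost.

\subsection{Deviation inequality and large deviations}
Let $\sigma>0$ be arbitrary, let $W$ be a $d$-dimensional Brownian motion, and
consider
\begin{equation}\label{sde}
\d X_t=b(X_t)\,\d t+\sigma\,\d W_t,\qquad X_0=x_0\in\R^d,
\end{equation}
with generator $\cL=\frac12\sigma^2\Delta+\langle b,\nabla\rangle$. Throughout
we assume:
\begin{itemize}
\item[$({\bf A}_1)$] $b$ is locally Lipschitz, and for some $\ell,c,C>0$,
\[
|b(x)|\le C(1+|x|^{\ell+1}),\qquad
\langle x,b(x)\rangle\le C-c|x|^{\ell+2},\qquad x\in\R^d.
\]
\end{itemize}
This follows from the hypotheses used in \cite{BH} for the tamed scheme. It
involves no monotonicity and no gradient structure.

As in \cite{BH}, a modified Euler scheme is a recursion
\begin{equation}\label{scheme}
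Y_{(k+1)\delta}=F_\delta(Y_{k\delta})+\sigma(W_{(k+1)\delta}-W_{k\delta}),
\qquad Y_0=x_0.
\end{equation}
Fix $\gamma\in(0,1)$. The tamed scheme (TEM) and the projected scheme (PEM),
each with a parameter $A=A_\delta$, are
\begin{align}
\text{TEM:}\quad&F_\delta(x)=x+\frac{\delta\, b(x)}
{\mathfrak n(\delta^\gamma|x|^\ell)},&&A=\delta^{-\gamma},\label{tem}\\
\text{PEM:}\quad&F_\delta(x)=\Pi_{R_\delta}x+\delta\, b(\Pi_{R_\delta}x),
&&A=\delta^{-1}.\label{pem}
\end{align}
Here $\mathfrak n(u)=1+u$ or $\mathfrak n(u)=(1+u^2)^{1/2}$, $\Pi_R$ is the
projection onto $B_R=\{|x|\le R\}$, and
$R_\delta=(\delta^{-\gamma}-1)^{1/\ell}$. These include both tamed schemes and
the projected scheme of \cite{BH}. Up to constants, $A$ is the slope of the
numerical restoring force at infinity.

Put $\ut=\delta\lfloor t/\delta\rfloor$. By convention, $\delta=0$ denotes the
diffusion: then $Y=X$, $\ut=t$ and $A=\infty$. The empirical measure $\nu_T$
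is defined by
\[
\nu_T(f)=\frac1T\int_0^Tf(Y_{\ut})\,\d t,
\]
which equals $\frac1n\sum_{k<n}f(Y_{k\delta})$ when $T=n\delta$. For $r\ge2$
set
\begin{equation}\label{Psi}
\Psi(q)=q^{p}+A^{-1-r/2}q^{r/2},\qquad
p=\max\Big\{1,\frac{r-\ell}{\ell+2}\Big\}.
\end{equation}

\begin{theorem}\label{thm1}
Assume $({\bf A}_1)$ and consider the TEM or the PEM scheme. There is
$\delta_0\in(0,1)$ such that $Y$ has a unique invariant probability measure
$\pi_\delta$ for each $\delta\in[0,\delta_0]$. For each $r\ge2$ there is a
constant $C$, independent of $\delta\in[0,\delta_0]$, such that
\begin{equation}\label{dev}
\P\bigg(\sup_{T'\le T}\Big|\int_0^{T'}\big(f(Y_{\ut})-\pi_\delta(f)\big)\d t
\Big|>C\big(\sqrt{Tq}+\Psi(q)\big)\bigg)\le3\e^{-q}
\end{equation}
for all $T,q\ge1$ and all Borel $f$ with $|f(x)|\le1+|x|^r$. If $f$ is also
continuous, then $\pi_\delta(f)\to\pi_0(f)$ as $\delta\to0$.
\end{theorem}

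Exact asymptotics require the drift and the observable to have leading terms.
\begin{itemize}
\item[$({\bf A}_2)$] $\lambda^{-\ell-1}b(\lambda z)\to b_\infty(z)$ locally
uniformly as $\lambda\to\infty$.
\item[$({\bf A}_3)$] $f$ is continuous, $r>2$, and
$\lambda^{-r}f(\lambda z)\to f_\infty(z)$ locally uniformly as
$\lambda\to\infty$.
\end{itemize}
Polynomials of degrees $\ell+1$ and $r$ qualify, and $f_\infty$ may change
sign.

Let $\beta$ be a continuous vector field with $\beta(0)=0$, and let $h\ge0$.
Write $[t]=h\lfloor t/h\rfloor$ if $h>0$, and $[t]=t$ if $h=0$. A path
$\phi\in H^1([0,S];\R^d)$, with $S\ge0$, is \emph{admissible} if $\phi_0=0$
and, when $h>0$, $S$ is a multiple of $h$. Its action and gain are
\[
\cS(\phi)=\frac1{2\sigma^2}\int_0^S|\dot\phi_t-\beta(\phi_{[t]})|^2\d t,
\qquad
\cG(\phi)=\int_0^Sf_\infty(\phi_{[t]})\,\d t.
\]
Define
\begin{equation}\label{J}
J_{\beta,h}(y)=\lim_{\eta\downarrow0}\,
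\inf\{\cS(\phi):\phi\text{ admissible},\ |\cG(\phi)-y|<\eta\}.
\end{equation}
We write $J^{\rm sde}=J_{b_\infty,0}$. We write $J^{\rm num}=J_{\beta,h}$ with
\[
\beta(z)=|z|^{-\ell}b_\infty(z),\ \ h=\lim\delta^{1-\gamma}
\quad\text{(TEM)},\qquad
\beta(z)=-z,\ \ h=1\quad\text{(PEM)}.
\]

All limits are taken along a sequence $(\delta,T)=(\delta_n,T_n)$ with
$\delta\in[0,\delta_0]$, $T\to\infty$, and $T\in\delta\N$ if $\delta>0$. The
index $n$ is mostly suppressed. For $r>2$ the critical horizon is
\[
T_\star=\max\big\{A^{\frac{r+2}{r-2}},\,A^{\frac{r-\ell}{\ell}}\big\}.
\]
The first exponent is the larger one exactly when $r<2\ell+2$.

\begin{theorem}\label{thm2}
Assume $({\bf A}_1)$--$({\bf A}_3)$ and consider the TEM or the PEM scheme. In
each case below, $\nu_T(f)-\pi_\delta(f)$ satisfies an LDP on $\R$ with a good
rate function.
\begin{enumerate}
\item[(i)] Suppose that $\delta>0$ is fixed or tends to $0$, and that
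$T/T_\star\to\infty$. The speed is $A^{1+2/r}T^{2/r}$, and the rate function
is
\[
J^{\rm num}(y)=J^{\rm num}({\rm sgn}\,y)\,|y|^{2/r}.
\]
\item[(ii)] Suppose that $r>2\ell+2$, and that $\delta=0$ or, more generally,
$T\delta^{\gamma(r-\ell)/\ell}\to0$. The speed is $T^{(\ell+2)/(r-\ell)}$, and
the rate function is
\[
J^{\rm sde}(y)=J^{\rm sde}({\rm sgn}\,y)\,|y|^{(\ell+2)/(r-\ell)}.
\]
\end{enumerate}
In both cases the value at $\pm1$ is positive. It is finite if and only if
$\pm f_\infty$ is positive somewhere.
\end{theorem}

Let $\mathscr P(\R^d)$ carry the weak topology, and let $\mathscr P_r(\R^d)$
carry the $L^r$-Wasserstein distance $\mathbb W_r$. The Donsker--Varadhan
functional of \eqref{sde} is
\[
I(\mu)=\sup_{\varphi\in C_c^\infty(\R^d)}
\Big\{-\int\Big(\cL\varphi+\frac{\sigma^2}2|\nabla\varphi|^2\Big)\d\mu\Big\}.
\]
Lemma \ref{bulklow} shows that $I(\mu)<\infty$ implies
$\mu(|\cdot|^{2\ell+2})<\infty$.

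\begin{theorem}\label{thm3}
Assume $({\bf A}_1)$ and $2\le r<2\ell+2$. Consider the TEM or the PEM scheme
with $0<\delta\to0$, and suppose that
$A^{1+2/r}T^{2/r-1}\to\vartheta\in(0,\infty]$.
\begin{enumerate}
\item[(i)] If $\vartheta=\infty$, then $\nu_T$ satisfies the LDP on
$(\mathscr P_r(\R^d),\mathbb W_r)$ with speed $T$ and good rate function $I$.
For $r=2$ this always applies.
\item[(ii)] If $\vartheta<\infty$ and $({\bf A}_2)$, $({\bf A}_3)$ hold, then
$(\nu_T,\nu_T(f))$ satisfies the LDP on $\mathscr P(\R^d)\times\R$ with speed
$T$ and good rate function
\begin{equation}\label{joint}
I(\mu)+\vartheta J^{\rm num}\big(y-\mu(f)\big),
\end{equation}
understood as $+\infty$ when $I(\mu)=\infty$.
\end{enumerate}
Moreover, under $({\bf A}_1)$, $({\bf A}_2)$ and $2<r<2\ell+2$, the conclusion
of {\rm(i)} holds along a sequence with $0<\delta\to0$ and $T\to\infty$ if and
only if $T/T_\star\to0$.
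\end{theorem}

The table summarizes the regimes of the TEM scheme as $\delta\to0$.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lllll}
\toprule
\textbf{Source}&\textbf{Growth}&\textbf{Horizon}&\textbf{Speed}&\textbf{Rate}\\
\midrule
Theorem \ref{thm3}(i)&$r=2$&any&$T$&$I$\\
Theorem \ref{thm3}(i)&$2<r<2\ell+2$&$T\ll T_\star$&$T$&$I$\\
Theorem \ref{thm3}(ii)&$2<r<2\ell+2$&$T\sim cT_\star$&$T$&
$I+\vartheta J^{\rm num}$\\
Theorem \ref{thm2}(ii)&$r>2\ell+2$&$T\ll T_\star$&$T^{(\ell+2)/(r-\ell)}$&
$J^{\rm sde}$\\
Theorem \ref{thm2}(i)&$r>2$&$T\gg T_\star$&$A^{1+2/r}T^{2/r}$&$J^{\rm num}$\\
\bottomrule
\end{tabular}
\end{center}

\begin{remark}[Explicit constants]
For the PEM scheme, the least action of a path with given values at the
integers is $(2\sigma^2)^{-1}\sum_k|\phi_k|^2$. Since $r>2$, a single non-zero
value is optimal. Hence
\[
J^{\rm num}(1)=\frac1{2\sigma^2}\Big(\max_{|z|=1}f_\infty^+(z)\Big)^{-2/r}.
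\]
For the TEM scheme with $\delta\to0$, take $b_\infty(z)=-|z|^\ell z$ and
$f_\infty=|z|^r$. Extend $\phi$ by $0$ to the left and by $\e^{S-t}\phi_S$ to
the right. Then $2\sigma^2\cS(\phi)=\|\phi\|_{H^1(\R)}^2$. So
$2\sigma^2J^{\rm num}(1)$ is the sharp Sobolev constant
$\inf\|\phi\|^2_{H^1(\R)}/\|\phi\|_{L^r(\R)}^2$, known from \cite{Nagy}. For
$r=4$ it equals $4/\sqrt3$.
\end{remark}

\begin{remark}[The double well]
Take $b(x)=x-|x|^2x$ and $f(x)=|x|^4$. Use the first-order tamed scheme of
\cite{BH}, that is, $\gamma=1/2$ and $\mathfrak n(u)=(1+u^2)^{1/2}$. Then
$T_\star=\delta^{-3/2}$. Balancing a bias $\delta$ against a statistical error
$T^{-1/2}$ leads to $T\sim\delta^{-2}$, which is already beyond $T_\star$. For
this choice and every $y>0$,
\[
\log\P\big(\nu_T(f)\ge\pi_0(f)+y\big)\sim
-\frac2{\sigma^2}\sqrt{\frac y3}\;T^{7/8}.
\]
For the diffusion, \eqref{dev} bounds the same probability by $3\e^{-c_yT}$.
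\end{remark}

\begin{remark}[Sharpness and scope]
\begin{enumerate}
\item If $q$ is the speed in Theorem \ref{thm2}(i), the second term of
$\Psi(q)$ equals $T$. If $q$ is the speed in Theorem \ref{thm2}(ii), the first
term equals $T$. So the super-linear powers of $q$ and the power of $A$ in
\eqref{dev} cannot be improved.
\item No choice of $F_\delta$ gives a longer horizon than the PEM scheme.
Conditioning on $Y_{T-2\delta}$ in \eqref{scheme} gives
\[
\P\big(\nu_T(|\cdot|^r)\ge y\big)\ge
\P\big(\sigma\sqrt\delta\,\xi\ge(yT/\delta)^{1/r}\big),\qquad\xi\sim N(0,1).
\]
This is $\e^{-o(T)}$ for all $y>0$ when $r>2$ and
$T\gg\delta^{-(r+2)/(r-2)}$.
\item For $\delta=0$, the proofs of \eqref{dev} and Theorem \ref{thm2}(ii)
also work for $\ell=0$, that is, for drifts of linear growth.
\item We state no LDP for $r=2\ell+2$ with $T=O(T_\star)$, nor for $r>2\ell+2$
between the two ranges of Theorem \ref{thm2}. Inequality \eqref{dev} does
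apply there. Its constant may depend on $d$.
\end{enumerate}
\end{remark}

\subsection{Application I: strong law of large numbers}
The next result replaces the factor $n^\vv$ in the LLN of \cite{BH} by
$\sqrt{\log\log(n\delta)}$. Under $({\bf A}_1)$ it needs neither high
diffusivity nor regularity of $f$. It concerns the statistical error, and we
do not estimate the size of the bias $\pi_\delta(f)-\pi_0(f)$.

\begin{corollary}\label{lil}
In the setting of Theorem \ref{thm1}, there is a constant $C$ independent of
$\delta$ with the following property. For every $q\ge1$, with probability at
least $1-\e^{-q}$,
\[
|\nu_T(f)-\pi_\delta(f)|\le
C\bigg(\sqrt{\frac{q+\log\log T}{T}}+\frac{\Psi(q)}T\bigg)
\qquad\text{for all }T\ge3.
\]
\end{corollary}

\subsection{Application II: an estimator with the correct large deviations}
The spurious deviations can be removed without changing the dynamics, by
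clipping the points that are recorded. Let $\widehat\nu_T$ be the image of
$\nu_T$ under $\Pi_{R_\delta}$.

\begin{corollary}\label{clip}
Assume $({\bf A}_1)$ and $2\le r<2\ell+2$, and consider the TEM or the PEM
scheme. Along any sequence with $0<\delta\to0$ and $T\to\infty$, the measure
$\widehat\nu_T$ satisfies the LDP on $(\mathscr P_r(\R^d),\mathbb W_r)$ with
speed $T$ and good rate function $I$.
\end{corollary}

The upper bounds use the control approach to large deviations \cite{DE}, in
the form of F\"ollmer's drift \cite{Fo,Le}. The main step splits the control
energy into two parts. One part changes the empirical measure. The other is
spent on a set of times of bounded length and produces the high excursions.
Rate functions that combine a collective term with one large jump are familiar
for independent Weibull-type summands \cite{Na,BKLP}.

Each of the remaining sections proves a criterion for the general recursion
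\eqref{scheme} and then applies it. Section \ref{s2} treats Theorem \ref{thm1}
and Corollary \ref{lil}. Section \ref{s3} treats Theorem \ref{thm2}. Section
\ref{s4} treats Theorem \ref{thm3} and Corollary \ref{clip}.

\section{Criteria on deviation inequalities and proof of Theorem
\ref{thm1}}\label{s2}

For $\delta>0$ put $b_\delta(x)=(F_\delta(x)-x)/\delta$, and put $b_0=b$. We
interpolate \eqref{scheme} by
\[
\d Y_t=b_\delta(Y_{\ut})\,\d t+\sigma\,\d W_t.
\]
\emph{Grid times} are the multiples of $\delta$. When $\delta=0$, every time
is a grid time. Given $A\in[1,\infty]$, define
\[
a(u)=\min\{(1+u^2)^{\ell/2},A\},\qquad m(u)=u\,a(u),\qquad
V(u)=\int_0^um(u')\,\d u'.
\]
We also regard these as radial functions on $\R^d$. The following bounds hold
uniformly in $A$:
\begin{equation}\label{basic}
\begin{gathered}
a(u+v)\le a(u)(1+v)^\ell,\qquad a(2u)\le2^\ell a(u),\qquad
a\le\vv m^2+C_\vv,\\
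|\nabla V|=m,\qquad\|\nabla^2V\|\le(1+\ell)a\ \text{ a.e.},\\
\max\{u^2/2,\ c\,u\,m(u)\}\le V(u)\le m(u)^2.
\end{gathered}
\end{equation}
We impose the following conditions on $(F_\delta)_{0<\delta\le\delta_0}$,
where $\delta_0<1$.
\begin{itemize}
\item[$({\bf H}_1)$] The maps $b_\delta$ are continuous and bounded on each
ball, uniformly in $\delta$. There are $A=A_\delta\in[1,1/\delta]$,
$c_0\in(0,1/2]$ and $R_0\ge1$ such that
\[
|F_\delta(x)|\le|x|-c_0\,\delta\,m(x)\qquad\text{for }|x|\ge R_0.
\]
\item[$({\bf H}_2)$] As $\delta\to0$, $A\to\infty$ and $b_\delta\to b$ locally
uniformly. Also $|F_\delta(x)|\to\infty$ as $(\delta,|x|)\to(0,\infty)$.
\end{itemize}

\begin{theorem}\label{crit1}
Under $({\bf A}_1)$ and $({\bf H}_1)$, the invariant measure $\pi_\delta$
exists and is unique, and \eqref{dev} holds uniformly in
$\delta\in[0,\delta_0]$. If $({\bf H}_2)$ also holds, then
$\pi_\delta(f)\to\pi_0(f)$ for continuous $f$ of polynomial growth.
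\end{theorem}

Constants $c,C$ never depend on $\delta$, $T$ or $q$. They depend on $x_0$
only through a bound on $|x_0|$.

\begin{lemma}\label{verify}
Under $({\bf A}_1)$, the TEM and PEM schemes satisfy $({\bf H}_1)$ and
$({\bf H}_2)$ if $\delta_0$ is small.
\end{lemma}

\begin{proof}
Local boundedness and local convergence of $b_\delta$ are immediate. Take
$R_0$ large and $|x|\ge R_0$. For the PEM scheme, assume first that
$|x|\le R_\delta$. Then
\[
|b_\delta(x)|\le Cm(x),\qquad\langle x,b_\delta(x)\rangle\le-c|x|m(x),\qquad
\delta a(x)\le C\delta^{1-\gamma}.
\]
From $|x+w|\le|x|+\langle x,w\rangle/|x|+|w|^2/(2|x|)$ we get, for small
$\delta$,
\[
|x|/2\le|F_\delta(x)|\le|x|-c\,\delta m(x).
\]
It remains to consider the PEM scheme with $|x|>R_\delta$. The last display at
$\Pi_{R_\delta}x$ gives $|F_\delta(x)|\ge R_\delta/2$ and
\[
|x|-|F_\delta(x)|\ge|x|-R_\delta+c\,\delta m(R_\delta).
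\]
If $|x|\le2R_\delta$, the right side is at least $c'\delta m(x)$ by
\eqref{basic}. Otherwise it is at least $|x|/2\ge\delta m(x)/2$.
\end{proof}

Let $D=\delta\lceil1/\delta\rceil\in[1,2]$, with $D=1$ if $\delta=0$. We call
$[kD,(k+1)D]$ the $k$th block. Put $\mathscr F_k=\sigma(W_t:t\le kD)$,
$V_k=V(Y_{kD})$ and
\[
\chi_k=1+\max_tV(Y_t)+\int_{kD}^{(k+1)D}m(Y_{\ut})^2\d t,
\]
where $t$ ranges over the grid times of the $k$th block.

\begin{lemma}\label{blocks}
Assume $({\bf A}_1)$ and $({\bf H}_1)$.
\begin{enumerate}
\item[(a)] There are $\mathscr F_{k+1}$-measurable variables $\cE_k\ge1$ with
$\P(\cE_k>1+u\,|\,\mathscr F_k)\le\e^{-u}$ for $u\ge0$, such that
\begin{equation}\label{rec}
V_{k+1}\le\e^{-c_1}V_k+C\cE_k,\qquad\chi_k\le C(V_k+\cE_k).
\end{equation}
Here $c_1,C>0$ do not depend on $x_0$.
\item[(b)] There are $c_2,C>0$ with the following property. Let
$\psi:(0,\infty)\to[0,\infty)$ be such that $\psi(u)/u$ is non-decreasing and
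bounded by $\kappa>0$. Put $[\psi]=\sup_{u\ge1}\psi(u)\e^{-c_2u}$. Then for
all $N\ge1$ and $q>0$,
\begin{equation}\label{star}
\P\Big(\sum_{k<N}\psi(\chi_k)>C\big(N[\psi]+\kappa q\big)\Big)\le\e^{-q}.
\end{equation}
\item[(c)] For $r\ge2$,
$\ \int_{kD}^{(k+1)D}(1+|Y_{\ut}|^r)\,\d t\le C\Psi(\chi_k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\delta>0$. We first show that there are $\eta_0,c_1>0$ such that, for
$0<\eta\le\eta_0$,
\begin{equation}\label{onestep}
\E\,\e^{\eta V(F_\delta(x)+\sigma W_\delta)}\le
\exp\big(\eta[V(x)-2c_1\delta m(x)^2+C\delta]\big).
\end{equation}
Put $y=F_\delta(x)$ and $w=\sigma W_\delta=\sigma\sqrt\delta\,\xi$. Taylor's
formula gives
\[
V(y+w)\le V(y)+\langle\nabla V(y),w\rangle+\Theta,\qquad
\Theta=C\,a(|y|+|w|)|w|^2.
\]
Since $\delta A\le1$, we have $\Theta\le C|\xi|^2$. By \eqref{basic}, also
$\Theta\le C\delta a(y)(1+|\xi|)^{\ell+2}$. Hence, for small $\eta$,
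\[
\E\,\e^{2\eta\Theta}\le1+2\eta\,\E\big[\Theta\,\e^{|\xi|^2/4}\big]
\le1+C\eta\delta a(y).
\]
By the Cauchy--Schwarz inequality, the left side of \eqref{onestep} is at most
\[
\exp\big(\eta V(y)+\eta^2\sigma^2\delta m(y)^2+C\eta\delta a(y)\big).
\]
If $|x|\ge R_0$, then $|y|\le|x|$. Since $c_0\delta m(x)\le|x|/2$, we also
have
\[
V(y)\le V(x)-c_0\delta m(x)m(x/2)\le V(x)-c\,\delta m(x)^2.
\]
Using $a\le\vv m^2+C_\vv$, we obtain \eqref{onestep} for small $\eta_0$. If
$|x|<R_0$, then $|y-x|\le C\delta$, and \eqref{onestep} holds after enlarging
$C$.

Let $\eta_1=\e^{-2c_1}\eta_0$. For grid times $t\in[0,D]$ define
\[
Z_t=\eta_1\e^{c_1t}V(Y_{kD+t})
+\eta_1c_1\int_{kD}^{kD+t}m(Y_{\underline u})^2\d u-C\eta_0t.
\]
Because $V-c_1\delta m^2\le\e^{-c_1\delta}V$, estimate \eqref{onestep} shows
that $\e^{Z_t-Z_0}$ is a supermartingale. For $\delta=0$ the same follows from
It\^o's formula, since $({\bf A}_1)$ gives
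\[
\cL V+\tfrac12\eta_0\sigma^2|\nabla V|^2\le-2c_1m^2+C
\]
for small $\eta_0,c_1$. Put $\cE_k=1+\max_t(Z_t-Z_0)$. The tail bound is the
maximal inequality for non-negative supermartingales. The bounds \eqref{rec}
follow from $Z_t\le Z_0+\cE_k$.

(b) Let $\varrho=\e^{-c_1/2}$. Iterating \eqref{rec} gives
$\chi_k\le C_1\max_{j\le k}\varrho^{k-j}\cE_j$ with $C_1\ge1$. The function
$\psi$ is non-decreasing, and $\psi(\theta u)\le\theta\psi(u)$ for
$\theta\le1$. Therefore
\[
\sum_{k<N}\psi(\chi_k)\le\frac1{1-\varrho}\sum_{j<N}\psi(C_1\cE_j).
\]
Take $c_2=1/(4C_1)$ and $\theta=c_2/\kappa$. Then
$\theta\psi(C_1\cE_j)\le\cE_j/4$, so
\[
\E\big[\e^{\theta\psi(C_1\cE_j)}\,\big|\,\mathscr F_j\big]\le
1+\theta[\psi]\,\E\big[\e^{\cE_j/2}\,\big|\,\mathscr F_j\big]
\le\e^{C\theta[\psi]}.
\]
Markov's inequality gives \eqref{star}.

(c) Let $u\ge1$ satisfy $V(u)\le\chi$. If $u^\ell\le A$, then
$u^{\ell+2}\le C\chi$. Otherwise $Au^2\le C\chi$. Hence
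\begin{equation}\label{ratio}
\frac{u^r}{m(u)^2}\le
\begin{cases}
u^{r-2\ell-2}\le C\chi^{p-1},&u^\ell\le A,\\
A^{-2}u^{r-2}\le CA^{-1-r/2}\chi^{r/2-1},&u^\ell>A.
\end{cases}
\end{equation}
Both bounds are at most $C\Psi(\chi)/\chi$. Now use that the integral of $m^2$
over the block is at most $\chi_k$.
\end{proof}

Taking $\psi(u)=u$ in \eqref{star}, we get for every $M\ge1$ and $T\ge1$
\begin{equation}\label{total}
\P\Big(\sum_{k<\lceil T/D\rceil}\chi_k>CMT\Big)\le\e^{-MT}.
\end{equation}
Also, \eqref{rec} bounds $\E V(Y_t)$ uniformly over grid times.

We shall use three properties of $\Psi$. The ratio $\Psi(u)/u$ is
non-decreasing, so $\Psi$ is superadditive. For $\theta\ge1$ we have
$\Psi(\theta u)\le\theta^{r/2}\Psi(u)$. For $u\ge1$ we have
$u\le\Psi(u)\le2u^{r/2}$.

\begin{lemma}\label{harris}
Assume $({\bf A}_1)$ and $({\bf H}_1)$, and put $U=\Psi(1+V)$. Then $Y$ has a
unique invariant probability measure $\pi_\delta$, whose moments are bounded
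uniformly in $\delta$. Whenever $|G|\le U$,
\begin{equation}\label{erg}
|\E_xG(Y_{kD})-\pi_\delta(G)|\le C\e^{-ck}U(x),\qquad x\in\R^d.
\end{equation}
\end{lemma}

\begin{proof}
We use Harris' theorem in the form of \cite[Theorem 1.5]{HMS}. Suppose a
kernel $P$ satisfies $PU\le\rho U+C$ with $\rho<1$. Suppose also that on each
sublevel set of $U$ the measures $P(x,\cdot)$ are within total variation
distance $1-c$ of one another. Then $P$ has a unique invariant probability
measure, and \eqref{erg} holds with constants depending only on these data.

Let $P$ be the kernel of $(Y_{kD})$. By \eqref{rec}, the first condition holds
for $(1+V)^p$ and for $(1+V)^{r/2}$. It therefore holds for $U$, uniformly in
$\delta$.

Since $U\ge|x|^2/2$, it suffices to check the second condition on balls $B_R$,
$R\ge1$. Let $x\in B_R$. Until $Y$ leaves $B_{R+1}$, its drift is bounded
uniformly in $\delta$. So the stopped path on $[0,D]$ has a Girsanov density
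$Z$ with respect to the stopped path $x+\sigma W$, and $\E Z^{-1}\le C$. For a
Borel set $\Gamma$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{gir}
\P_x\big(Y_D\in\Gamma,\ Y_{[0,D]}\subset B_{R+1}\big)
\ge c\,{\rm Leb}(\Gamma\cap B_1)^2.
\end{equation}
Either $\Gamma$ or its complement contains half of $B_1$, and the second
condition follows.

By uniqueness, the invariant measure of $P$ is invariant at all grid times.
Its moments are bounded because $\pi_\delta(U)\le C$, by Lemma
\ref{blocks}(c), and because $r$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{crit1}]
Put $\Sigma_t=\int_0^t(f(Y_{\underline u})-\pi_\delta(f))\,\d u$ and
$G(x)=\E_x\Sigma_D$. Lemma \ref{blocks} gives $|G|\le CU$, and
$\pi_\delta(G)=0$. By \eqref{erg}, the function $g=\sum_{k\ge0}P^kG$ satisfies
$|g|\le CU$. The variables
\[
d_k=\Sigma_{(k+1)D}-\Sigma_{kD}+g(Y_{(k+1)D})-g(Y_{kD})
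\]
are martingale differences, and $|d_k|\le C\Psi(\chi_k)$. With
$N=\lceil T/D\rceil$ and $M_j=\sum_{k<j}d_k$, we have
\begin{equation}\label{decomp}
\sup_{t\le T}|\Sigma_t|\le\max_{j\le N}|M_j|+C\max_{k<N}\Psi(\chi_k).
\end{equation}

We use a self-normalized supermartingale in the spirit of \cite{De}. Let
$\zeta(u)=\min\{u^2,|u|\}$. Considering $|u|\le1$, $u>1$ and $u<-1$
separately, one checks that $\e^{u-\zeta(u)}\le1+u+\zeta(u)$. Hence
\[
\exp\Big(\pm\lambda M_j-\sum_{k<j}\big(\zeta(\lambda d_k)
+\E[\zeta(\lambda d_k)|\mathscr F_k]\big)\Big)
\]
is a supermartingale for every $\lambda>0$. Since
$1+V_k\le\chi_k\le C(1+V_k)\cE_k$,
\[
\E[\zeta(\lambda d_k)|\mathscr F_k]\le
C\,\E[\cE_k^r|\mathscr F_k]\,\zeta(\lambda\Psi(1+V_k))\le
C\zeta(\lambda\Psi(\chi_k)).
\]
So, with probability at least $1-2\e^{-q}$,
\begin{equation}\label{mart}
\lambda\max_{j\le N}|M_j|\le q+C\sum_{k<N}\zeta(\lambda\Psi(\chi_k)).
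\end{equation}

Choose $\lambda=\sqrt{q/N}$ and $\psi(u)=\min\{\lambda^2\Psi(u)^2,u\}$. This
function satisfies the hypothesis of Lemma \ref{blocks}(b) with $\kappa=1$,
and $[\psi]\le C\lambda^2$. Hence $\sum_{k<N}\psi(\chi_k)\le Cq$ with
probability at least $1-\e^{-q}$. Let $\mathcal K=\{k<N:\psi(\chi_k)=\chi_k\}$.
On this event, superadditivity of $\Psi$ gives
\[
\sum_{k\in\mathcal K}\Psi(\chi_k)\le\Psi(Cq)\le C\Psi(q),\qquad
\sum_{k\notin\mathcal K}\lambda^2\Psi(\chi_k)^2\le Cq.
\]
The sum in \eqref{mart} is thus at most $Cq+C\lambda\Psi(q)$. Also
$\max_{k<N}\Psi(\chi_k)\le C\sqrt N+C\Psi(q)$. Inserting these bounds into
\eqref{decomp} proves \eqref{dev}.

Finally assume $({\bf H}_2)$. Let $\delta\to0$, and let the initial points of
$Y$ converge to that of $X$. The noise is additive and $b$ is locally
Lipschitz. Gronwall's inequality, applied in a ball containing the path of
$X$, gives
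\begin{equation}\label{finite}
\sup_{t\le S}|Y_{\ut}-X_t|\to0\quad\text{a.s., for each }S<\infty.
\end{equation}
Together with \eqref{erg}, this shows that $\pi_\delta\to\pi_0$ weakly. The
uniform moment bounds extend the convergence to continuous functions of
polynomial growth.
\end{proof}

\begin{proof}[Proofs of Theorem \ref{thm1} and Corollary \ref{lil}]
Theorem \ref{thm1} follows from Theorem \ref{crit1} and Lemma \ref{verify}.
For the corollary, apply \eqref{dev} with $T_j=\e^j$ and $q_j=q+2\log(3j)$,
$j\ge1$. The exceptional probabilities sum to at most $\e^{-q}$. If $T\ge3$
and $T\in(T_{j-1},T_j]$, then $q_j\le C(q+\log\log T)$ and
$\Psi(q_j)\le C\Psi(q)+C\sqrt T$.
\end{proof}

\section{Criteria on anomalous large deviations and proof of Theorem
\ref{thm2}}\label{s3}

An excursion of height $H$ lasts a time of order $\tau$ and costs an action of
order $s$. The next hypothesis fixes these scales so that one excursion
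changes $\nu_T(f)$ by a quantity of order one.
\begin{itemize}
\item[$({\bf H}_3)$] There are numbers $H\to\infty$ such that, with
\[
\tau=1/\min\{H^\ell,A\},\qquad s=H^2/\tau,
\]
we have $T=H^r\tau$, and the following hold.
\begin{itemize}
\item The fields $\beta_n(z)=\tau b_\delta(Hz)/H$ converge locally uniformly
to a continuous field $\beta$ with $\beta(0)=0$.
\item The numbers $h_n=\delta/\tau$ either equal a constant $h>0$ or tend to
$h=0$.
\item Either $s/T\to0$, or $r<2\ell+2$ and $s/T$ is bounded.
\end{itemize}
\end{itemize}
Note that $\tau\le1$ and $T\le T/\tau=H^r\le s^{r/2}$. Throughout this section
we assume $({\bf A}_1)$, $({\bf A}_3)$, $({\bf H}_1)$ and $({\bf H}_3)$, and
we write $J=J_{\beta,h}$.

\begin{theorem}\label{crit2}
If $s/T\to0$, then $\nu_T(f)-\pi_\delta(f)$ satisfies the LDP with speed $s$
and good rate function $J$.
\end{theorem}

We use a standard reduction \cite[Theorem 4.1.11 and Lemma 1.2.18]{DZ}. An
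exponentially tight sequence $\Xi_n$ in a Polish space satisfies the LDP with
speed $s$ and good rate function $\mathcal I$, provided that the following two
statements hold at every point $\xi$.
\begin{itemize}
\item[(L)] $\liminf s^{-1}\log\P(\Xi_n\in G)\ge-\mathcal I(\xi)$ for every
neighbourhood $G$ of $\xi$.
\item[(U)] Suppose that, along a subsequence, balls $G_n$ shrink to $\xi$ and
the events $\cC_n=\{\Xi_n\in G_n\}$ satisfy $\P(\cC_n)\ge\e^{-Ms}$. Then
$\mathcal I(\xi)\le M$.
\end{itemize}

To check (U), we condition on $\cC_n$. More generally, let
$\cC_n\in\sigma(W_t:t\le T)$ satisfy $\P(\cC_n)\ge\e^{-Ms}$, and put
$\Q=\P(\,\cdot\,|\,\cC_n)$. Events of $\P$-probability $O(\e^{-(M+1)s})$ then
have $\Q$-probability $o(1)$. By F\"ollmer's theorem \cite{Fo,Le}, there is a
progressively measurable process $\alpha$ such that
\begin{equation}\label{foll}
\begin{gathered}
B_t=W_t-\int_0^t\alpha_u\,\d u\quad\text{is a $\Q$-Brownian motion},\\
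\frac12\E_\Q\int_0^T|\alpha_t|^2\d t={\rm Ent}(\Q|\P)=-\log\P(\cC_n)\le Ms.
\end{gathered}
\end{equation}

For $R\ge1$ and $\vv\in(0,1)$, separate the intermediate and high values of
$Y$ by
\[
\cR_{R,\vv}=\nu_T\big(|x|^r\I_{\{R<|x|\le\vv H\}}\big),\qquad
\cD_\vv=\nu_T\big(f\I_{\{|x|>\vv H\}}\big).
\]

\begin{lemma}\label{apriori}
There is $c>0$, and for each $M\ge1$ a constant $C_M$, with the following
property. For fixed $R,\vv$ and all large $n$, with probability at least
$1-2\e^{-Ms}$,
\begin{gather}
\cR_{R,\vv}\le C_M(R^{-c}+\vv^c),\label{mid}\\
\sup_{t\le T}|Y_{\ut}|\le C_MH,\qquad
{\rm Leb}\{t\le T:|Y_{\ut}|>\vv H\}\le C_M\vv^{-2\ell-2}\tau.\label{high}
\end{gather}
\end{lemma}

\begin{proof}
Let $\kappa=\sup_{R\le u\le\vv H}u^r/m(u)^2$. We have
\[
u^r/m(u)^2\le\max\{u^{r-2\ell-2},A^{-2}u^{r-2}\},
\]
and the right side equals $T/s$ at $u=H$. Hence
\[
\frac{\kappa s}T\le
\begin{cases}
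\vv^{r-2\ell-2},&r>2\ell+2,\\
R^{r-2\ell-2}s/T+\vv^{r-2},&r\le2\ell+2.
\end{cases}
\]
By the last part of $({\bf H}_3)$, this is at most $C(R^{-c}+\vv^c)$ for large
$n$. The $k$th block contributes at most $\psi(\chi_k)$ to $T\cR_{R,\vv}$,
where
\[
\psi(u)=\min\{C\Psi(u),\kappa u\}\I_{\{u>R^2/2\}}.
\]
Since $[\psi]\le C/R$, estimate \eqref{star} with $q=Ms$ gives \eqref{mid}.

Next take $\psi(u)=u\I_{\{u\ge V(\vv H)\}}$. Since $V(\vv H)\ge c_\vv s$ and
$T\le s^{r/2}$, we have $T[\psi]\to0$. So $\sum_k\psi(\chi_k)\le CMs$ with
probability at least $1-\e^{-Ms}$. Now \eqref{high} follows from the bounds
$V(\lambda H)\ge c\lambda^2s$ for $\lambda\ge1$, and
$m(\vv H)^2\ge\vv^{2\ell+2}s/\tau$.
\end{proof}

The next lemma is the main step. It bounds the energy needed to produce
$\cD_\vv$, and it shows that this energy is spent within a bounded amount of
time.

\begin{lemma}\label{cost}
Let $y\in\R$ and $j<J(y)$. There is $\eta>0$ with the following property. Let
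$\Q,\alpha$ be as in \eqref{foll}, and suppose that for some fixed $R,\vv$,
\begin{equation}\label{defect}
\Q\big(|\cD_\vv-y|+\cR_{R,\vv}\le\eta\big)\to1.
\end{equation}
Then there are random sets $\cT\subset[0,T]$, of Lebesgue measure bounded by a
constant, such that
\[
\liminf\frac1{2s}\,\E_\Q\int_{\cT}|\alpha_t|^2\d t\ge j.
\]
\end{lemma}

\begin{proof}
We may assume $j>0$. Fix $j'\in(j,J(y))$. By \eqref{J} there is $\eta_*>0$
such that every admissible path satisfies
\begin{equation}\label{gap}
|\cG(\phi)-y|<\eta_*\quad\Longrightarrow\quad\cS(\phi)>j'.
\end{equation}
Choose $C_f\ge1$ with $|f(x)|\le C_f|x|^r$ for $|x|\ge1$, and put
$\eta=\eta_*/(2C_f)$.

\emph{Step 1: rescaling.} Put $z_t=Y_{\tau t}/H$ and
$v_t=\tau\alpha_{\tau t}/H$ for $t\le T/\tau$. In the rest of this proof, grid
times and $\ut$ refer to the rescaled step $h_n$. Then
\[
\d z_t=\beta_n(z_{\ut})\,\d t+\sigma v_t\,\d t+\d w_t,\qquad
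w=\sigma s^{-1/2}\widehat B,
\]
where $\widehat B$ is a $\Q$-Brownian motion. Over corresponding sets of
times, $\int|v|^2=s^{-1}\int|\alpha|^2$.

Let $\vv'\in(0,\vv/2)$, to be chosen in Step 4. Let $\Omega_n$ be the event on
which the following hold:
\begin{itemize}
\item the inequality in \eqref{defect};
\item \eqref{high} at the levels $\vv/2$ and $\vv'$, with $M+1$ in place of
$M$;
\item $|w_t-w_{t'}|\le s^{-1/4}$ whenever $|t-t'|\le1$.
\end{itemize}
Since $T/\tau\le s^{r/2}$, the last condition fails with $\Q$-probability at
most $Cs^{r/2}\e^{-c\sqrt s}$. Thus $\Q(\Omega_n)\to1$. We work on $\Omega_n$,
with $n$ so large that $|z_0|\le\vv'$. All $o(1)$ terms below are
deterministic.

\emph{Step 2: excursions.} Consider the maximal intervals
$[t_-,t_+]\subset[0,T/\tau]$ with grid endpoints such that $|z|>\vv'$ at all
interior grid times. Call such an interval an \emph{excursion} if $|z|>\vv$ at
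some interior grid time. Then $|z_{t_-}|\le\vv'$, and $|z_{t_+}|\le\vv'$
unless $t_+=T/\tau$.

Let $\widehat\cT$ be the union of the excursions. It contains
$\{t<T/\tau:|z_{\ut}|>\vv\}$. In an excursion, only the first step starts from
a point with $|z|\le\vv'$, and there are at least two steps when $h_n>0$.
Therefore
\[
{\rm Leb}(\widehat\cT)\le2\,{\rm Leb}\{t:|z_{\ut}|>\vv'\}\le C_{\vv'}.
\]
Set $\cT=\tau\widehat\cT$ on $\Omega_n$, and $\cT=\emptyset$ elsewhere. It
suffices to show that, for large $n$, the inequality
\begin{equation}\label{small}
\frac12\int_{\widehat\cT}|v_t|^2\d t\le j
\end{equation}
is impossible on $\Omega_n$. Suppose that it holds.

\emph{Step 3: the number of excursions.} In each excursion, pick an interior
grid time $t_2$ with $|z_{t_2}|>\vv$. Let $t_1$ be the last earlier grid time
with $|z_{t_1}|\le\vv/2$. By \eqref{high}, the lengths $t_2-t_1$ sum to at
most $C_\vv$, and $\beta_n(z_{\ut})$ is bounded. Moreover,
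\[
\frac\vv2\le C(t_2-t_1)+\sigma\int_{t_1}^{t_2}|v_t|\,\d t
+s^{-1/4}(1+t_2-t_1).
\]
Sum over the excursions, and use \eqref{small} with the Cauchy--Schwarz
inequality. For large $n$, the number of excursions is then at most a constant
$N_\vv$ that does not depend on $\vv'$.

\emph{Step 4: an admissible path.} On each excursion put
$\phi_t=z_t-(w_t-w_{t_-})$, so that $\dot\phi_t=\beta_n(z_{\ut})+\sigma v_t$.
We have $|\phi_{\ut}-z_{\ut}|=o(1)$. If $h_n\to0$, then also
\[
|\phi_t-\phi_{\ut}|\le Ch_n+\sigma\sqrt{2jh_n}=o(1).
\]
In either case $|\phi_{[t]}-z_{\ut}|=o(1)$ on $\widehat\cT$. These points stay
in a fixed ball, and $\widehat\cT$ has bounded length. By $({\bf H}_3)$ and
$({\bf A}_3)$,
\begin{align*}
\frac1{2\sigma^2}\int_{\widehat\cT}|\dot\phi_t-\beta(\phi_{[t]})|^2\d t
&\le j+o(1),\\
\int_{\widehat\cT}f_\infty(\phi_{[t]})\,\d t
&=\int_{\widehat\cT}H^{-r}f(Hz_{\ut})\,\d t+o(1).
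\end{align*}
Since $T=H^r\tau$, the last integral differs from $\cD_\vv$ by at most
\[
C_f\cR_{R,\vv}+C_{\vv'}H^{-r}\sup_{B_R}|f|.
\]
It is therefore within $\eta_*/2+o(1)$ of $y$.

Starting from $0$, join the pieces of $\phi$ in chronological order by
straight segments. Give each segment duration $h$ if $h>0$, and duration $1$
otherwise. The result is an admissible path. For large $n$ the segments lie in
$B_{2\vv'}$. Since $\beta(0)=0$ and $f_\infty(0)=0$, each has action and
absolute gain at most $\omega(\vv')$, where $\omega(\vv')\to0$ as $\vv'\to0$.
Choose $\vv'$ with
\[
N_\vv\,\omega(\vv')<\min\{j'-j,\eta_*/2\}.
\]
For large $n$ the joined path then contradicts \eqref{gap}.
\end{proof}

\begin{lemma}\label{inst}
Let $\phi$ be admissible on $[0,S]$, and let $\tau S_n$ be the largest grid
time of $Y$ not exceeding $\tau S$. For all $R,\eta>0$,
\[
\liminf\frac1s\log\inf_{|x|\le R}\P_x\bigg(\Big|\frac1T\int_0^{\tau S_n}
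f(Y_{\ut})\,\d t-\cG(\phi)\Big|<\eta\bigg)\ge-\cS(\phi).
\]
\end{lemma}

\begin{proof}
Rescale as in the previous proof. By Girsanov's theorem, define a law $\Q'$
that adds the drift $\sigma v_t=\dot\phi_t-\beta_n(z_{\ut})$. We stop adding
it at time $S_n$, or earlier if $|z_t-\phi_t|$ reaches $1$. This is legitimate
because $\int|v|^2$ is bounded.

Under $\Q'$ we have $z_t=x/H+\phi_t+\sigma s^{-1/2}\widehat B_t$ up to that
time. So $\sup_{t\le S_n}|z_t-\phi_t|\to0$ in probability, uniformly in
$|x|\le R$. Hence the event $\Gamma$ in the statement has $\Q'(\Gamma)\to1$.
Dominated convergence gives ${\rm Ent}(\Q'|\P_x)=s(\cS(\phi)+o(1))$. The claim
follows from the entropy inequality
\[
\log\P_x(\Gamma)\ge-\frac{{\rm Ent}(\Q'|\P_x)+\log2}{\Q'(\Gamma)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{crit2}]
We have $s\le CT$, $s\le H^{\ell+2}$ and $s\le AH^2$. Together with
$T=\max\{H^{r-\ell},H^r/A\}$, these give
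\begin{equation}\label{PsiT}
\Psi(s)\le CT.
\end{equation}
Exponential tightness follows from \eqref{dev} with $q=Ms$.

For (U) at a point $y$, note that
\[
|\nu_T(f)-\pi_\delta(f)-\cD_\vv|\le|(\nu_T-\pi_\delta)(f\I_{B_R})|
+\pi_\delta(|f|\I_{B_R^c})+C\cR_{R,\vv}.
\]
Apply \eqref{dev}, with $r=2$ and $q=(M+1)s$, to the bounded function
$f\I_{B_R}$. As $s=o(T)$, the first term tends to $0$ in $\Q$-probability. The
second term is at most $C/R$, and the third is controlled by \eqref{mid}. So
for any $\eta>0$, condition \eqref{defect} holds when $R$ is large and $\vv$
is small. Lemma \ref{cost} and \eqref{foll} give $j\le M$ for every $j<J(y)$.

For (L), take an admissible $\phi$ with $\cG(\phi)$ close to $y$. Put
$T'=T-\tau S_n=T-O(1)$. By \eqref{dev} and the uniform bound on $\E V(Y_t)$,
there is $R$ such that, with probability at least $1/2$,
\[
|Y_{T'}|\le R\qquad\text{and}\qquad|\nu_{T'}(f)-\pi_\delta(f)|\le C/\sqrt T.
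\]
Apply the Markov property at $T'$ and Lemma \ref{inst}, and then optimize over
$\phi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
It suffices to check $({\bf H}_3)$ with $s/T\to0$, and to identify the form of
$J$.

(i) Take $H=(AT)^{1/r}$. Since $T\gg A^{(r-\ell)/\ell}$, we have
$\varkappa:=H^\ell/A\to\infty$. Thus $\tau=1/A$ and $s=A^{1+2/r}T^{2/r}$.
Since $T\gg A^{(r+2)/(r-2)}$, we have $s/T\to0$. For the TEM scheme,
$h_n=\delta^{1-\gamma}$ and
\[
\beta_n(z)=\frac{b(Hz)}{H^{\ell+1}}\cdot
\frac{\varkappa}{\mathfrak n(\varkappa|z|^\ell)}
\longrightarrow\frac{b_\infty(z)}{|z|^\ell},
\]
uniformly on compact sets not containing $0$. The bound
$|\beta_n(z)|\le C(|z|+1/H)$ makes the convergence locally uniform on $\R^d$.
For the PEM scheme, $h_n=1$ and $\beta_n(z)=F_\delta(Hz)/H-z$. This converges
uniformly to $-z$, because $|F_\delta|\le CR_\delta\le CA^{1/\ell}=o(H)$.

(ii) Take $H=T^{1/(r-\ell)}$, so that $\delta^\gamma H^\ell\to0$. Then
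$\tau=H^{-\ell}$, $s=H^{\ell+2}$, $s/T=H^{2\ell+2-r}\to0$ and $h_n\to0$. On
balls of radius $O(H)$, the taming factor tends to $1$ and the projection is
eventually inactive. Hence $\beta_n\to b_\infty$.

In case (i), the map $\phi\mapsto\lambda\phi$ multiplies action and gain by
$\lambda^2$ and $\lambda^r$. In case (ii), the map
$\phi\mapsto\lambda\phi(\lambda^\ell\,\cdot)$ multiplies them by
$\lambda^{\ell+2}$ and $\lambda^{r-\ell}$. This gives the two power laws. As
$J$ has compact level sets, $J(\pm1)>0$. If $\pm f_\infty(z)>0$, a path that
goes to $z$ and rests there long enough has a gain of that sign, so
$J(\pm1)<\infty$. If $\pm f_\infty\le0$, no path has such a gain.
\end{proof}

\section{Criteria on Donsker--Varadhan large deviations and proof of Theorem
\ref{thm3}}\label{s4}

In this section we assume $({\bf A}_1)$, $({\bf H}_1)$, $({\bf H}_2)$,
$0<\delta\to0$ and $2\le r<2\ell+2$.

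\begin{theorem}\label{crit3}
\begin{enumerate}
\item[(i)] If $\vartheta_n:=A^{1+2/r}T^{2/r-1}\to\infty$, then the conclusion
of Theorem \ref{thm3}{\rm(i)} holds.
\item[(ii)] Suppose that $({\bf A}_3)$ and $({\bf H}_3)$ hold with
$s/T\to\vartheta\in(0,\infty)$. Then the conclusion of Theorem
\ref{thm3}{\rm(ii)} holds with $J_{\beta,h}$ in place of $J^{\rm num}$.
\end{enumerate}
\end{theorem}

We use the following classical result; see \cite{DV} and \cite[Theorem 2.1 and
Corollary 2.2]{Wu}. Suppose that a diffusion is strong Feller and
topologically irreducible, and that $\cL w/w\to-\infty$ at infinity for some
smooth $w\ge1$. Then its empirical measure satisfies the LDP on
$\mathscr P(\R^d)$ with a convex good rate function $I_*$. Both bounds are
uniform over compact sets of initial points.

The result applies to \eqref{sde} with $w=1+|x|^2$, because the noise is
non-degenerate and
\begin{equation}\label{lyap}
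\cL w\le C-c\,w^{1+\ell/2}.
\end{equation}

\begin{lemma}\label{bulklow}
If $I(\mu)<\infty$, there are $K,R<\infty$ such that, for every weak
neighbourhood $G$ of $\mu$,
\[
\liminf\frac1T\log\P\big(\nu_T\in G,\ \nu_T(|\cdot|^{2\ell+2})\le K,\
|Y_T|\le R\big)\ge-I(\mu).
\]
In particular, $\mu(|\cdot|^{2\ell+2})\le K$.
\end{lemma}

\begin{proof}
\emph{Step 1: $I_*\le I$.} For bounded Lipschitz $g$, put
$\Lambda(g)=\sup_\nu(\nu(g)-I_*(\nu))$. Convex duality gives
$I_*(\mu)=\sup_g(\mu(g)-\Lambda(g))$. Let $\lambda>\Lambda(g)$. By the uniform
upper bound and Varadhan's lemma, the positive function
\[
w_0(x)=\int_0^\infty\e^{-\lambda t}\,
\E_x\exp\Big(\int_0^tg(X_u)\,\d u\Big)\d t
\]
is locally bounded. It is the increasing limit of the solutions of the
corresponding Dirichlet problems on balls. By interior Schauder estimates,
$w_0\in C^2$ and $(\cL+g-\lambda)w_0=-1$.

By \eqref{lyap}, $(\cL+g-\lambda)w\le C$. So $w_1=w_0+w/C$ tends to infinity
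and satisfies $\cL w_1\le(\lambda-g)w_1$. Take a smooth concave function
$\theta$ with $\theta(u)=u$ on $[0,1]$ and $\theta$ constant on $[2,\infty)$.
The function $\varphi_k=\log\theta(w_1/k)$ is $C^2$ and constant outside a
compact set. After subtracting a constant and mollifying, it may be used in
the definition of $I$. By concavity,
\[
\cL\varphi_k+\frac{\sigma^2}2|\nabla\varphi_k|^2
=\frac{\cL[\theta(w_1/k)]}{\theta(w_1/k)}
\le(\lambda-g)\,\frac{u\theta'(u)}{\theta(u)}\Big|_{u=w_1/k}.
\]
The last fraction lies in $[0,1]$ and tends to $1$ as $k\to\infty$. Hence
$I(\mu)\ge\mu(g)-\lambda$, which proves $I_*\le I$.

\emph{Step 2: one long interval.} By \eqref{lyap}, Jensen's inequality and
comparison with an ODE, $\sup_x\E_xw(X_1)<\infty$. Choose $R_1>|x_0|$ such
that $\P_x(|X_1|<R_1)\ge1/2$ for all $x\in\R^d$. Write $\nu_S^X$ for the
empirical measure of $X$. By \eqref{total} with $\delta=0$, there is $K_1$ such
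that
\[
\sup_{|x|\le R_1}\P_x\big(\nu^X_S(|\cdot|^{2\ell+2})\ge K_1\big)
\le\e^{-(I(\mu)+1)S},\qquad S\ge1.
\]
Let $\mathcal B(\rho)$ be the open ball about $\mu$ in the bounded Lipschitz
metric, which is convex. Choose $\rho$ with $\mathcal B(3\rho)\subset G$, and
let $\eta\in(0,1/2)$. Apply the uniform lower bound to
$\{\nu^X_{S-1}\in\mathcal B(\rho)\}$, and use the Markov property at time
$S-1$. For some large $S$ and all $|x|\le R_1$, we get
\[
\P_x\big(\nu_S^X\in\mathcal B(2\rho),\ \nu_S^X(|\cdot|^{2\ell+2})<K_1,\
|X_S|<R_1\big)\ge\e^{-(I(\mu)+\eta)S}.
\]

\emph{Step 3: concatenation.} The three conditions above are open in the
uniform topology on paths. Consider the corresponding event for the scheme on
$[0,S_\delta]$, where $S_\delta=\delta\lceil S/\delta\rceil$. By
\eqref{finite} and compactness, it has probability at least
$\e^{-(I(\mu)+2\eta)S}$ for small $\delta$ and all $|x|\le R_1$.

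Impose this event on $\lfloor T/S_\delta\rfloor$ consecutive intervals. On the
remaining interval, require $Y$ to stay in $B_{R_1+1}$. This has probability
bounded below, by the argument for \eqref{gir}. By convexity, for large $T$ we
then have $\nu_T\in\mathcal B(3\rho)$ and $\nu_T(|\cdot|^{2\ell+2})\le K_1+1$.
Take $K=K_1+1$ and $R=R_1+1$, and let $\eta\to0$. The moment bound for $\mu$
follows by lower semicontinuity.
\end{proof}

The next lemma shows that the energy needed to change the empirical measure
cannot be supplied during the excursions.

\begin{lemma}\label{bulkup}
Suppose that $\P(\cC_n)\ge\e^{-MT}$, and that on $\cC_n$ the measure $\nu_T$
lies in weak balls shrinking to $\mu$. Let $\Q,\alpha$ be as in \eqref{foll},
with $T$ in place of $s$. For any random sets $\cT\subset[0,T]$ of Lebesgue
measure bounded by a constant,
\[
\liminf\frac1{2T}\,\E_\Q\int_{[0,T]\setminus\cT}|\alpha_t|^2\d t\ge I(\mu).
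\]
\end{lemma}

\begin{proof}
Fix $\varphi\in C_c^\infty(\R^d)$, and put
$P_\delta\varphi(x)=\E\varphi(F_\delta(x)+\sigma W_\delta)$. Then
\begin{equation}\label{gen}
\delta^{-1}(P_\delta\varphi-\varphi)\to\cL\varphi,\qquad
\nabla\varphi\circ F_\delta\to\nabla\varphi,\qquad\text{uniformly on }\R^d.
\end{equation}
On balls, this follows from Taylor's formula. Outside a large ball,
$({\bf H}_2)$ puts $F_\delta(x)$ at distance at least $1$ from the support of
$\varphi$, so $P_\delta\varphi(x)=o(\delta)$ there.

Write $\xi_k=B_{(k+1)\delta}-B_{k\delta}$ and
$\bar\alpha_k=\int_{k\delta}^{(k+1)\delta}\alpha_t\,\d t$. Taylor's formula
gives
\begin{align*}
\varphi(Y_{(k+1)\delta})={}&\varphi\big(F_\delta(Y_{k\delta})+\sigma\xi_k\big)
+\sigma\big\langle\nabla\varphi(F_\delta(Y_{k\delta})),\bar\alpha_k\big\rangle\\
&+O\big(|\bar\alpha_k|^2+|\bar\alpha_k||\xi_k|\big).
\end{align*}
By \eqref{foll}, $\E_\Q\sum_k|\bar\alpha_k|^2\le2M\delta T$ and
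$\E_\Q\sum_k|\xi_k|^2=dT$. So the remainders have total expectation
$O(\sqrt\delta\,T)$. Take expectations, sum over $k$, and use \eqref{gen}
together with $\E_\Q\int_0^T|\alpha_t|\,\d t=O(T)$. This gives
\[
\E_\Q\int_0^T\big(\cL\varphi(Y_{\ut})
+\sigma\langle\nabla\varphi(Y_{\ut}),\alpha_t\rangle\big)\d t=o(T).
\]
Outside $\cT$, we use
$\sigma\langle\nabla\varphi,\alpha\rangle-\frac12\sigma^2|\nabla\varphi|^2
\le\frac12|\alpha|^2$. On $\cT$, the Cauchy--Schwarz inequality gives
$\E_\Q\int_\cT|\alpha_t|\,\d t=O(\sqrt T)$. Consequently,
\[
-\E_\Q\,\nu_T\Big(\cL\varphi+\frac{\sigma^2}2|\nabla\varphi|^2\Big)
\le\frac1{2T}\,\E_\Q\int_{[0,T]\setminus\cT}|\alpha_t|^2\d t+o(1).
\]
Pass to the limit and take the supremum over $\varphi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{crit3}]
We check exponential tightness, (L) and (U) for $(\nu_T,\nu_T(f))$ at speed
$T$. Since $m(x)\ge|x|$, estimate \eqref{total} makes $\nu_T$ exponentially
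tight. Since $r<2\ell+2$, the map $\nu\mapsto\nu(f)$ is weakly continuous on
each set $\{\nu(|\cdot|^{2\ell+2})\le K\}$.

(i) Take $f=|\cdot|^r$. On the complement of the event in \eqref{total},
estimate \eqref{ratio} gives, for all $R\ge1$,
\begin{equation}\label{tail}
\nu_T\big(f\I_{B_R^c}\big)\le C_M\big(R^{r-2\ell-2}+\vartheta_n^{-r/2}\big).
\end{equation}
So the pair is exponentially tight. Let $\mathcal I(\mu,y)=I(\mu)$ if
$y=\mu(f)$, and $\mathcal I(\mu,y)=\infty$ otherwise. Lemma \ref{bulklow}
gives (L). In the situation of (U), estimate \eqref{tail} with $M+1$ in place
of $M$ forces $y=\mu(f)$. Lemma \ref{bulkup} with $\cT=\emptyset$ then gives
$I(\mu)\le M$.

Thus the pair satisfies the LDP with good rate function $\mathcal I$. Both the
pair and the set $\{\mathcal I<\infty\}$ lie in the graph of
$\mu\mapsto\mu(f)$. With its induced topology, this graph is
$(\mathscr P_r(\R^d),\mathbb W_r)$. The LDP restricts to it by
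\cite[Lemma 4.1.5]{DZ}.

(ii) Exponential tightness of $\nu_T(f)$ follows from \eqref{dev} and
\eqref{PsiT}.

For (U) at $(\mu,y)$, Lemma \ref{bulkup} first gives $I(\mu)<\infty$. So
$\mu(|f|)<\infty$ by Lemma \ref{bulklow}. If $\mu(\partial B_R)=0$, then
$\nu_T(f\I_{B_R})\to\mu(f\I_{B_R})$ uniformly on $\cC_n$. Together with
\eqref{mid}, this shows that for any $\eta>0$ there are $R,\vv$ for which
\eqref{defect} holds with $y-\mu(f)$ in place of $y$.

Let $j<J_{\beta,h}(y-\mu(f))$, and let $\cT$ be the sets from Lemma
\ref{cost}. Split the energy in \eqref{foll} between $\cT$ and its complement.
Lemmas \ref{cost} and \ref{bulkup} give
\[
M\ge\vartheta j+I(\mu),
\]
which proves (U).

For (L), let $I(\mu)<\infty$, and take an admissible $\phi$ with $\cG(\phi)$
close to $y-\mu(f)$. Put $T'=T-\tau S_n=T-O(1)$. By Lemma \ref{bulklow}, with
probability at least $\e^{-T(I(\mu)+o(1))}$, the pair $(\nu_{T'},\nu_{T'}(f))$
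is close to $(\mu,\mu(f))$ and $|Y_{T'}|\le R$. By Lemma \ref{inst}, with
conditional probability at least $\e^{-T(\vartheta\cS(\phi)+o(1))}$, the
interval $[T',T]$ then adds approximately $\cG(\phi)$ to $\nu_T(f)$. This
interval changes the empirical measure by only $O(1/T)$ in total variation.
Optimizing over $\phi$ proves (L).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Part (i) follows from Lemma \ref{verify} and Theorem \ref{crit3}(i). For $r=2$
we have $\vartheta_n=A^2\to\infty$.

In part (ii), $T$ is of order $A^{(r+2)/(r-2)}$. As $r<2\ell+2$ and
$A\to\infty$, this is much larger than $A^{(r-\ell)/\ell}$. The verification
of $({\bf H}_3)$ in the proof of Theorem \ref{thm2}(i) therefore applies, now
with $s/T\to\vartheta$. Theorem \ref{crit3}(ii) gives \eqref{joint}.

For the last assertion, note that $T/T_\star\to0$ is equivalent to
$\vartheta_n\to\infty$. If this fails, pass to a subsequence along which
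$\vartheta_n\to\vartheta\in[0,\infty)$, and take $f=|\cdot|^r$. Suppose that
the conclusion of (i) holds. By the contraction principle, $(\nu_T,\nu_T(f))$
then has a good rate function that is infinite unless $y=\mu(f)$.

If $\vartheta>0$, this contradicts uniqueness of the rate function, because
\eqref{joint} is finite when $I(\mu)<\infty$ and $y>\mu(f)$. If $\vartheta=0$,
Theorem \ref{thm2}(i) gives $\P(\nu_T(f)\ge y)=\e^{-o(T)}$ for every $y$. This
is incompatible with a good rate function at speed $T$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{clip}]
Since $R_\delta^\ell\le A$, we have $|\Pi_{R_\delta}x|^{2\ell+2}\le m(x)^2$.
By \eqref{total}, with probability at least $1-\e^{-MT}$,
\[
\widehat\nu_T(|\cdot|^{2\ell+2})\le CM,\qquad
\nu_T(|x|>R_\delta)\le CM/R_\delta^2.
\]
The first bound makes $\widehat\nu_T$ exponentially tight in
$(\mathscr P_r(\R^d),\mathbb W_r)$. The second makes $\widehat\nu_T$ and
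$\nu_T$ exponentially equivalent in the bounded Lipschitz metric. By Theorem
\ref{thm3}(i) with $r=2$, both therefore satisfy the LDP in the weak topology
with rate function $I$. Exponential tightness upgrades the LDP for
$\widehat\nu_T$ to $\mathbb W_r$; see \cite[Theorem 4.2.13 and Corollary
4.2.6]{DZ}.
\end{proof}

\end{document}
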